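\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\Xb}{\overline X}
\newcommand{\No}{N^{\mathrm{obs}}}
\newcommand{\cs}{c_\star}
\newcommand{\CV}{\mathsf{CV}}
\DeclareMathOperator{\Var}{Var}

\title{\bf The Exact Value of Partly Confounded Observational Data: a Sine Law for Sequential Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
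An observational study may be unconfounded in most subgroups although nobody can say in which ones. We determine how much such a study is worth to an experimenter who wants the average treatment effect. In a Gaussian model with $p$ strata, at most $s$ of which carry an arbitrary observational bias, the minimax mean squared error over all sequential experiments of size $N$ and all estimators is asymptotically $N^{-1}\sin^2(\min\{\sqrt{\cs s\log s/p},\pi/2\})$, where $\cs=\sqrt{2/(\pi e)}$. A balanced experiment stops benefiting from the observational data at about $\sqrt p$ confounded strata. The best experiment keeps benefiting up to a sharp threshold of about $5.1\,p/\log p$. An optimal design closes a stratum essentially when cross-validation would accept its observational estimate, and it can be made robust to bias in every stratum. We also show how large the observational sample must be for these gains to exist.
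\end{abstract}

\section{Introduction}

We study the estimation of an average treatment effect (ATE) from a small randomized experiment and a large observational study. The purpose of combining the two is to save experimental units, and the basic question is how many can be saved when the observational bias is unknown. \citet{yang} propose cross-validated causal inference (CVCI), in which held-out experimental data decide the weight of the observational study. They prove that its mean squared error (MSE) is $O(1/N)$ whatever the bias, where $N$ is the size of the experiment. They also prove that no estimator with this property has a faster rate, even at zero bias.

A guaranteed saving therefore needs some knowledge about the bias. We consider a weak form of such knowledge: confounding affects only some subgroups. We do not know which subgroups are affected, in which direction, or by how much. \citet[Section~3.1]{yang} point out that CVCI can be run separately in groups whose biases differ. With many groups, however, a new difficulty appears. Biases too small to be seen in any one group can add up to a large error in the ATE. If $s$ of $p$ strata are confounded and the experiment is spread evenly over them, this removes any gain in rate once $s\ge\sqrt p$, for every estimator \citep{cct}. We show that this barrier is a consequence of the even allocation, and we find the true limit.

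The main idea can be seen in a single stratum. Take $t$ experimental observations of unit variance, and let $d$ be their mean minus the observational estimate. With weight $\lambda$ on the observational estimate, the $K$-fold CVCI objective is
\[
\CV(\lambda)=\frac{(K-\lambda)^2}{K-1}\,\widehat v+\lambda^2d^2,
\qquad\text{so that}\qquad \tfrac12\CV'(1)=d^2-\widehat v ,
\]
where $\widehat v$ is an unbiased estimate of $1/t$ computed from the fold means \citep[proof of Proposition~6.1]{yang}. Cross-validation accepts the observational estimate in full exactly when this slope is nonpositive. We use the slope to decide \emph{where to keep experimenting}. Roughly, we arrange that the stratum is still open after $t$ observations with probability
\begin{equation}\label{eq:idea}
n\,(d^2-1/t)_+ ,
\end{equation}
for a constant $n$ set by the budget.

Informally, a stratum with bias $\mu$ then stays open until its bias is evident with probability about $n\mu^2$. Inverse probability weighting estimates the bias with variance $\mu^2/(n\mu^2)=1/n$, whatever the size of $\mu$. An unconfounded stratum is open at time $t$ with probability $\cs n/t$, where
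\[
\cs=\E(Z^2-1)_+=\sqrt{2/(\pi e)}\approx0.484,\qquad Z\sim\cN(0,1).
\]
It turns out that $t$ need only range over a factor of about $s$, so the budget is $N\approx\cs pn\log s$. The MSE is about $s/(p^2n)=\cs s\log s/(pN)$. Thus $s\log s$ replaces the $s^2$ of the balanced experiment.

We make three contributions. First, we find the asymptotically exact minimax risk over all sequential designs and estimators (Theorem~\ref{thm:main}). It follows a sine law and has a sharp threshold beyond which the observational data are worthless. The lower bound shows in particular that rule~\eqref{eq:idea} is optimal, including the constant, when $s\log s=o(p)$. Second, we give a version that does not need to know $s$ and keeps the $O(1/N)$ guarantee under arbitrary bias (Corollary~\ref{cor:robust}). Third, we determine how the tolerable number of confounded strata grows with the size of the observational study (Theorem~\ref{thm:finite}).

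\section{Identification}\label{sec:id}

The target population consists of $p$ strata of equal size. In stratum $j$, the treatment effect is $\tau_j=\E[Y(1)-Y(0)\mid\text{stratum }j]$. The estimand is
\[
\tau^\star=\frac1p\sum_{j=1}^p\tau_j .
\]
One experimental observation in stratum $j$ is the treated-minus-control contrast of a randomized pair recruited from that stratum. We model it as an independent draw from $\cN(\tau_j,1)$. A known variance $\sigma^2$ would multiply every risk below by $\sigma^2$. A \emph{design} takes at most $N$ observations. It may choose the stratum of each one using all earlier data and independent randomization.

The observational study supplies an estimate $o_j$ for each stratum, by any method. Until Section~\ref{sec:finite}, we treat the study as large enough that the $o_j$ are fixed numbers. Let $\mu_j=\tau_j-o_j$ be the correction needed in stratum $j$, and let $\|\mu\|_0$ be the number of nonzero corrections. Our only restriction is $\|\mu\|_0\le s$, where $s\le p$. The minimax risk is
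\[
R(N,p,s)=\inf_{\text{design},\,\widehat\tau}\ \sup_{\|\mu\|_0\le s}\E(\widehat\tau-\tau^\star)^2 .
\]
Subtracting $o_j$ from each observation in stratum $j$ turns the problem into estimating $\bar\mu=p^{-1}\sum_j\mu_j$ from $\cN(\mu_j,1)$ observations.

All limits are taken along sequences with $p\to\infty$ and $N/p\to\infty$. The \emph{balanced} design takes $\lfloor N/p\rfloor$ observations per stratum. Its sample mean uses no observational data and has risk $(1+o(1))/N$.

\section{Sequential Auditing of Observational Estimates}\label{sec:method}

We first make rule~\eqref{eq:idea} precise. We then add a refinement that matters when $s$ is of order $p/\log p$. Both versions estimate each $\mu_j$ separately and report
\[
\widehat\tau=\frac1p\sum_{j=1}^p(o_j+\widehat\mu_j).
\]
Write $L=\log s$ and $\ell=\log p$, and fix a small $\epsilon\in(0,1/2)$. The procedure uses a constant $B\in(0,1]$ and a nonincreasing sequence $b_t\in(0,1]$, both specified below. Set
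\begin{equation}\label{eq:par}
n=\frac{(1-\epsilon)N}{\cs BLp},\qquad t_0=\lceil n\sqrt L\rceil,\qquad t_1=\lceil ns\ell^{3/2}\rceil,\qquad h=\ell^{0.7}.
\end{equation}
Consider one stratum and drop its index. Its centered observations are $X_1,X_2,\ldots\sim\cN(\mu,1)$, with running mean $\Xb_t$ and $z$-statistic $z_t=\sqrt t\,\Xb_t$. For $t_0\le t\le t_1$, define
\begin{equation}\label{eq:Pi}
\Pi_t(x)=b_t^2\,\bigl(1-M_t(x)\bigr)_+,\qquad
M_t(x)=\frac1{\sqrt{1-2n/t}}\exp\Bigl(-\frac{nx^2}{1-2n/t}\Bigr).
\end{equation}
To first order $1-M_t(x)=n(x^2-1/t)$, so this is a bounded version of~\eqref{eq:idea}.

\subsection{Case I: Few confounded strata}

When $s\log s=o(p)$, take $B=1$ and $b_t\equiv1$.

\paragraph{Step 1.} Take $t_0$ observations in every stratum, and then work through the strata one at a time. In each, keep an indicator $A_t$ of whether the stratum is retained. Draw $A_{t_0}\sim\mathrm{Bern}(\Pi_{t_0}(\Xb_{t_0}))$, and after each new observation set
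\[
A_{t+1}=A_t\cdot\mathrm{Bern}\biggl(\frac{\Pi_{t+1}(\Xb_{t+1})}{\widetilde\Pi_{t+1}(\Xb_{t+1})}\biggr),
\qquad \widetilde\Pi_{t+1}(x)=\E[\Pi_t(\Xb_t)\mid\Xb_{t+1}=x],
\]
with $0/0=0$. By sufficiency, $\widetilde\Pi_{t+1}$ does not depend on $\mu$. Call the stratum \emph{flagged} from the first time at which $A_t=1$ and $|z_t|\ge h/2$. Close it at the first time $T\ge t_0$ at which one of the following holds:
\begin{center}
(i) $A_T=0$ and it is not flagged; \qquad (ii) $|z_T|\ge2h$; \qquad (iii) $T=t_1$.
\end{center}
In particular, an unflagged stratum is closed as soon as $M_t(\Xb_t)\ge1$. This means $|z_t|\le1+o(1)$, which is the acceptance region of CVCI with known variance.

\paragraph{Step 2.} Let $\widehat\kappa$ be the last $t\in[t_0,T]$ with $|z_t|\le h$, or $t_0$ if there is none. Set
\[
\widehat\mu=\frac{A_{\widehat\kappa}\one\{|z_{\widehat\kappa}|\ge h/2\}}{\Pi_{\widehat\kappa}(\Xb_{\widehat\kappa})}\,\Xb_{\widehat\kappa}.
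\]
If the budget runs out during Step~1, report instead the mean of the initial $pt_0$ experimental observations as $\widehat\tau$.

The weight in Step~2 is an exact inclusion probability, although $\mu$ is unknown. Let $\cG_t=\sigma(\Xb_t,\Xb_{t+1},\ldots)$, with the data and the indicators $A_t$ continued past $T$.

\begin{lemma}\label{lem:ret}
Suppose $t_0>2n$. Then $\Pi_{t+1}\le\widetilde\Pi_{t+1}$, and $\P(A_t=1\mid\cG_t)=\Pi_t(\Xb_t)$ for every $\mu$ and every $t\in[t_0,t_1]$.
\end{lemma}

The proof is in Section~\ref{app:ret}. We use a \emph{last} time $\widehat\kappa$ because running means form a martingale in reverse time. Evaluating them at a last time creates no selection bias.

\subsection{Case II: The general setting}\label{sec:gen}

Case~I discards the data from strata that are closed early. Taken together, those data measure the sum of the biases that are still too small to be seen individually. The general procedure uses this information, and it moves some of the budget to earlier times.

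Given an angle $\vartheta\in[0,\pi/2)$, set
\[
b(u)=\frac{\cos\vartheta}{\cos(\vartheta(1-u))},\qquad B=\int_0^1b(u)^2du,\qquad
b_t=b(u_t),\quad u_t=\frac1L\log_+\frac t{n\ell^4},
\]
where $\log_+=\max\{\log,0\}$. Fix a large constant $a>1$ and put $c_a=\E[(Z^2-1)_+\one\{|Z|\le a\}]$. Define
\begin{gather*}
I_t=A_t\one\{|z_t|\le a\},\qquad \Delta_t=b_t-b_{t+1},\qquad w_t=\frac{t\Delta_t}{c_anb_t^2},\\
Q_k(x)=\sum_{t_0\le t<k}w_t\,\E\bigl[\Pi_t(\Xb_t)\one\{|z_t|\le a\}X_{t+1}\bigm|\Xb_k=x\bigr].
\end{gather*}
The function $Q_k$ does not depend on $\mu$.

\paragraph{Step 1.} Sample as in Case~I, with these $B$ and $b_t$.

\paragraph{Step 2.} With $\widehat\kappa$ and the budget rule as before, set
\begin{equation}\label{eq:est}
\widehat\mu=\underbrace{\sum_{t_0\le t<T}w_tI_tX_{t+1}}_{\text{biases not yet visible}}
+\underbrace{\frac{A_{\widehat\kappa}\one\{|z_{\widehat\kappa}|\ge h/2\}}{\Pi_{\widehat\kappa}(\Xb_{\widehat\kappa})}
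\bigl(\Xb_{\widehat\kappa}-Q_{\widehat\kappa}(\Xb_{\widehat\kappa})\bigr)}_{\text{visible bias, net of the part already counted}}.
\end{equation}
Case~I is the choice $\vartheta=0$.

\section{Theory}\label{sec:theory}

\subsection{The exact minimax risk}

\begin{theorem}[Sine law]\label{thm:main}
Suppose $\log s/\log\log p\to\infty$. Then
\[
R(N,p,s)=\frac{1+o(1)}N\,\sin^2\vartheta_s,\qquad
\vartheta_s=\min\biggl\{\sqrt{\frac{\cs\,s\log s}p},\ \frac\pi2\biggr\}.
\]
The lower bound requires only $s\to\infty$.
\end{theorem}

The two bounds are proved in Sections~\ref{app:up} and~\ref{app:low}. While $\vartheta_s$ stays away from $\pi/2$, the procedure of Section~\ref{sec:gen} with $\vartheta=\vartheta_s$ attains the risk, up to a factor that tends to one as $\epsilon\to0$ and $a\to\infty$. In terms of sample size, the observational study is worth about $N\cot^2\vartheta_s$ additional experimental observations. There are three regimes.
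\begin{itemize}
\item If $s\log s=o(p)$, then $NR\sim\cs s\log s/p\to0$.
\item If $s\sim xp/\log p$ with $0<x<\pi^2/(4\cs)\approx5.10$, then $NR\to\sin^2\sqrt{\cs x}\in(0,1)$.
\item If $\liminf s\log p/p\ge\pi^2/(4\cs)$, then $NR\to1$. To first order, no design and no estimator improves in the worst case on ignoring the observational data.
\end{itemize}
The last regime contains every fixed positive fraction of confounded strata.

For comparison, Theorem~1 of \citet{cct} says that the minimax risk for the sum of an $s$-sparse vector in $\R^p$, observed with noise variance $\sigma^2$, is of order $\sigma^2s^2\log(1+p/s^2)$. With $\sigma^2\approx p/N$, the best estimator under the balanced design therefore has
\[
N\cdot\mathrm{MSE}\asymp\frac{s^2}p\log\Bigl(1+\frac p{s^2}\Bigr).
\]
At $s=\sqrt p$, the optimal design improves on this by a factor of order $\sqrt p/\log p$.

\subsection{Robustness}

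An analyst may not know $s$, and may want protection in case every stratum is confounded. Both can be provided by setting aside a small part of the budget for a balanced experiment.

\begin{corollary}[Robustness and unknown $s$]\label{cor:robust}
For each $\delta>0$ there is a constant $C_\delta$ such that the following hold for all large enough problems.
\begin{enumerate}
\item[(a)] A single procedure satisfies, for every $\mu\in\R^p$,
\[
N\,\E(\widehat\tau-\tau^\star)^2\le\min\Bigl\{C_\delta,\ \delta+(1+\delta)\,\cs\frac{\|\mu\|_0\log p}p\Bigr\}.
\]
\item[(b)] For $s$ as in Theorem~\ref{thm:main}, there is a procedure for which $N\,\E(\widehat\tau-\tau^\star)^2$ is at most $C_\delta$ for every $\mu\in\R^p$, and at most $\sin^2\vartheta_s+\delta$ whenever $\|\mu\|_0\le s$.
\end{enumerate}
\end{corollary}

The proof is in Section~\ref{app:rob}. These procedures are robust in the sense of \citet{yang}. The additive $\delta$ is the kind of cost that their Theorem~6.4 shows robustness to carry in a single stratum.

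\subsection{Finite observational samples}\label{sec:finite}

Now suppose that the observational study has size $\No$, and that the estimates
\[
o_j\sim\cN(\tau_j-\mu_j,\ p/\No)
\]
are independent of each other and of the experimental noise. The effects $\tau_j$ are unrestricted and $\|\mu\|_0\le s$. Let $R^{\mathrm{obs}}$ be the minimax risk over designs and estimators in this model.

\begin{theorem}\label{thm:finite}
\begin{enumerate}
\item[(a)] If $\No\ge pN$ and $\log s/\log\log p\to\infty$, then $NR^{\mathrm{obs}}\sim\sin^2\vartheta_s$.
\item[(b)] If $\No\ge Np^\gamma$ and $s\le p^\beta$ for fixed $\gamma\in(0,1]$ and $\beta<(1+\gamma)/2$, then $NR^{\mathrm{obs}}\to0$.
\item[(c)] If $\No/N\to\infty$ and $s/\sqrt{p\No/N}\to\infty$, then $NR^{\mathrm{obs}}\to1$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:fin}. When $\No=Np^\gamma$, the number of confounded strata that can be tolerated is thus $p^{(1+\gamma)/2+o(1)}$. A larger observational study lets the best design tolerate more confounding, whereas the balanced design is limited to $\sqrt p$ even when $\No=\infty$. Part~(c) also shows that, at $s\asymp p/\log p$, the sample size required in~(a) cannot be reduced by more than a factor of order $\log^2p$.

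\section{Related Work}

The trade-off between precision at zero bias and worst-case risk was studied by \citet{bickel}. It has been developed for a given pair of estimates by \citet{chen}, \citet{oberst}, \citet{aks} and \citet{yang}. Selective borrowing methods, such as that of \citet{cgao}, look for the unbiased part of an external sample once the trial is complete. Observational data have been used to design experiments by \citet{ro}, \citet{rm} and \citet{ev}. \citet{egao} choose experimental units adaptively in order to learn the bias of an observational model. We are not aware of an earlier determination of the minimax rate or constant over sequential designs when confounding is confined to an unknown set of strata.

With a fixed design, our problem is the estimation of a linear functional of a sparse vector \citep{cailow,cct,cctv,xie}. Adaptive sampling is known to help in detecting sparse signals and recovering their support \citep{haupt,castro}. \citet{wang} show that, without sparsity, it does not improve the rate for estimating a mean across arms. The closest work we know is that of \citet{lv}. They estimate the fraction of positive coins in a population by abandoning negative-looking coins early, and they prove a lower bound that matches up to constants by reducing to one coin at a time. Our analysis shares both features. Their two types of coins are separated by a known gap. Here there is no gap and biases can be spread over many scales, which is the source of both the factor $\log s$ and the sine law.

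Several ingredients are classical. The estimator combines the weighting of \citet{ht} with conditioning on a sufficient statistic in a sequential sample \citep{blackwell}. Randomizing the depth of sampling across scales is the idea behind unbiased multilevel Monte Carlo \citep{giles,rhee}. The special role of the boundary $|z|=1$ in first-passage problems appears in \citet{breiman} and \citet{shepp}. The lower bound uses the van Trees inequality \citep{gill} and the supersolution method of optimal stopping.

\section{Discussion}

Knowing that confounding is confined to some strata can be worth nothing in a balanced experiment and a great deal in a sequential one. We have computed its exact first-order value. The test that cross-validation applies to an observational estimate also turns out to give an optimal rule for allocating the experiment.

The results have limits. They assume Gaussian contrasts with a common known variance, strata of equal size, zero bias in the unconfounded strata, and the ability to recruit from a chosen stratum. They are asymptotic in the number of strata, and the error terms decay very slowly. The tuning in~\eqref{eq:par} was chosen to make the proofs simple, and we make no claim about its performance for moderate $p$. Finite-sample tuning, designs with few batches, and continuous covariates remain open.

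\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{app:ret} proves the lemma of Section~\ref{sec:method}, and Section~\ref{app:theory} proves the results of Section~\ref{sec:theory}. We write $\varphi$ for the standard normal density, so that $\cs=2\varphi(1)$. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. The positive constants $c,C$ may change from line to line, and inequalities are asserted for large enough problems.

\section{Proofs in Section~\ref{sec:method}}\label{app:ret}

\begin{proof}[Proof of Lemma~\ref{lem:ret}]
Given $\cG_{t+1}$, the mean $\Xb_t$ is normal with mean $\Xb_{t+1}$ and variance $v=1/t-1/(t+1)$. Apply the identity
\[
\E e^{-\lambda(x+\sqrt vZ)^2}=(1+2\lambda v)^{-1/2}e^{-\lambda x^2/(1+2\lambda v)}
\]
with $\lambda=n/(1-2n/t)$. It gives $\E[M_t(\Xb_t)\mid\cG_{t+1}]=M_{t+1}(\Xb_{t+1})$. Jensen's inequality and $b_{t+1}\le b_t$ then give $\Pi_{t+1}\le\widetilde\Pi_{t+1}$. The second assertion holds at $t_0$. If it holds at $t$, then, since $\cG_{t+1}\subset\cG_t$,
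\[
\E[A_{t+1}\mid\cG_{t+1}]=\frac{\Pi_{t+1}(\Xb_{t+1})}{\widetilde\Pi_{t+1}(\Xb_{t+1})}\,\E[\Pi_t(\Xb_t)\mid\cG_{t+1}]=\Pi_{t+1}(\Xb_{t+1}).\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}\label{app:up}

Fix $a$, $\epsilon$, an angle $\vartheta_0<\pi/2$ and a constant $C_0$. Constants in this subsection may depend on these four numbers. We run the procedure of Section~\ref{sec:gen} with parameters satisfying
\begin{equation}\label{eq:cond}
0\le\vartheta\le\vartheta_0,\qquad L/\log\ell\to\infty,\qquad s\le C_0pL/\ell^2 .
\end{equation}
Put $J=\int_0^1(b'/b)^2du$. For $\vartheta=0$ we have $B=1$ and $J=0$. Otherwise, direct integration gives
\begin{equation}\label{eq:BJ}
B=\frac{\sin\vartheta\cos\vartheta}\vartheta,\qquad J=\vartheta\tan\vartheta-\vartheta^2,\qquad B(J+\vartheta^2)=\sin^2\vartheta .
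\end{equation}
Since $nL\asymp N/p\to\infty$, we also have $n\sqrt L\le t_0=o(nL)$, $t_0<n\ell^4<t_1\le np^2$, and $u_{t_1}<1$.

The next lemma describes a single stratum, with the budget constraint ignored.

\begin{lemma}\label{lem:one}
Assume~\eqref{eq:cond}.
\begin{enumerate}
\item[(a)] If $\mu=0$, then $\E\widehat\mu=0$,
\[
\E\widehat\mu^2\le(1+o(1))\frac J{c_anL}+\frac C{p^2n},\qquad \E T\le(1+o(1))\cs nLB .
\]
\item[(b)] Uniformly over $\mu\ne0$,
\[
|\E\widehat\mu-\mu|=o\bigl((ns)^{-1/2}\bigr),\qquad\Var\widehat\mu\le\frac{1+o(1)}n,\qquad\E T\le t_0+Cnh^2 .
\]
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{app:one}. It yields a risk bound in which the actual number of confounded strata may differ from $s$.

\begin{proposition}\label{prop:master}
Assume~\eqref{eq:cond}. Uniformly over $\mu$ with $s'=\|\mu\|_0\le C_0pL/\ell^2$,
\[
N\,\E(\widehat\tau-\tau^\star)^2\le\frac{1+o(1)}{1-\epsilon}\,B\Bigl(\frac\cs{c_a}J+\frac{\cs s'L}p\Bigr)+o\biggl(\frac Lp\Bigl(s+\frac{s'^2}s\Bigr)\biggr).
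\]
\end{proposition}

\begin{proof}
Without the budget constraint the strata are independent. By Lemma~\ref{lem:one}, the MSE is then at most
\[
(1+o(1))\Bigl(\frac J{c_anLp}+\frac{s'}{np^2}\Bigr)+\frac C{p^3n}+o\Bigl(\frac{s'^2}{p^2ns}\Bigr).
\]
Substituting the value of $n$ gives the stated bound.

It remains to bound the contribution of the event that the budget runs out. We have
\[
\E\sum_jT_j\le(1+o(1))\cs pnLB+pt_0+Cs'nh^2=(1-\epsilon+o(1))N,
\]
because $t_0=o(nL)$ and $h^2=o(\ell^2)$. The $T_j$ are independent and lie in $[0,t_1]$, so Chernoff's bound gives $\P(\sum_jT_j>N)\le e^{-cN/t_1}$. Put $\Omega=pL/s\ge\ell^2/C_0$. Then $N/t_1\ge c\,\Omega\ell^{-3/2}\ge c\,\Omega^{1/4}$. The fallback estimator has a centered normal error with variance $1/(pt_0)\le C\sqrt L/N$. By Cauchy--Schwarz, it contributes at most
\[
CN^{-1}\sqrt L\,e^{-c\Omega^{1/4}}=o\bigl(L^2/(N\Omega)\bigr)=o\bigl(sL/(pN)\bigr).\qedhere
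\]
\end{proof}

We now prove the upper bound. By passing to subsequences, we may assume that $\vartheta_s\to\pi/2$ or that $\vartheta_s\le\vartheta_0<\pi/2$. In the first case, use the balanced design. In the second, $sL\le Cp$. This implies $s\le C_0pL/\ell^2$ for some $C_0$, because $L\ge\ell/2$ when $s\ge\sqrt p$, and the inequality is clear when $s<\sqrt p$. Proposition~\ref{prop:master} with $\vartheta=\vartheta_s$, together with~\eqref{eq:BJ}, gives
\[
NR\le\frac{\cs/c_a+o(1)}{1-\epsilon}\,\sin^2\vartheta_s .
\]
Let $a\to\infty$ and $\epsilon\to0$.\qed

\subsubsection{Proof of Lemma~\ref{lem:one}}\label{app:one}

All times lie in $[t_0,t_1]$. With $z=x\sqrt t$, we have
\[
-\log M_t(x)=\frac{nz^2/t}{1-2n/t}+\frac12\log(1-2n/t),\qquad n/t\le L^{-1/2}.
\]
Hence, uniformly in $t$ and $x$,
\begin{subequations}
\begin{align}
\Pi_t(x)&\le b_t^2\,\frac nt\bigl((1+3L^{-1/2})z^2-1\bigr)_+\le2nx^2,\label{eq:P1}\\
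\Pi_t(x)&=b_t^2\,\frac nt\bigl((z^2-1)_++o(1)\bigr)&&\text{if }|z|\le a,\label{eq:P2}\\
\Pi_t(x)&=b_t^2\bigl(1-e^{-(1+o(1))nx^2}\bigr)&&\text{if }|z|\ge h/2.\label{eq:P3}
\end{align}
\end{subequations}
Also $b_t\ge\cos\vartheta_0$, $0\le\Delta_t\le C/(Lt)$ and $0\le w_t\le C/(nL)$. If $k\le n\ell^4$, then $b_k=1$ and $Q_k\equiv0$. We claim that, uniformly in $k$ and $x$,
\begin{equation}\label{eq:Q}
Q_k(x)=x\,(1-b_k+o(1))\qquad\text{if }h/2\le|x|\sqrt k\le h .
\end{equation}
The claim is proved at the end of this subsection.

Let $\Gamma=\max_t\sqrt t\,|\Xb_t-\mu|$. The maximal inequality for a Gaussian random walk, applied on each of at most $C\ell$ dyadic blocks, gives $\P(\Gamma>y)\le C\ell e^{-y^2/4}$. So the event $\cE=\{\Gamma\le\ell^{0.6}\}$ fails with probability smaller than every power of $1/p$. On $\cE$,
\begin{equation}\label{eq:good}
\bigl||z_t|-|\mu|\sqrt t\bigr|\le\ell^{0.6}=o(h)\qquad\text{for all }t.
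\end{equation}
We call a quantity \emph{negligible} if it is $O(p^{-H}n^{-1/2})$ for every fixed $H$.

\paragraph{Removing the stopping time.}
Let $U+D$ be the expression~\eqref{eq:est} with $t_1$ in place of $T$. Explicitly, let $\kappa$ be the last $t\le t_1$ with $|z_t|\le h$, or $t_0$ if there is none. Let $F=\{|z_\kappa|\ge h/2\}$, and set
\[
U=\sum_{t<t_1}w_tI_tX_{t+1},\qquad r=\one_F\bigl(\Xb_\kappa-Q_\kappa(\Xb_\kappa)\bigr),\qquad D=\frac{A_\kappa r}{\Pi_\kappa(\Xb_\kappa)}.
\]
If $\kappa>t_0$ then $|z_\kappa|\le h$, and $Q_{t_0}\equiv0$. So~\eqref{eq:Q} gives $|r|\le C|\Xb_\kappa|\one_F$.

On $\cE$ we have $\widehat\mu=U+D$. Indeed, if the stratum is closed by rule~(i), then $A_t=0$ for $t\ge T$ and $A_t\one\{|z_t|\ge h/2\}=0$ for all $t$. If it is closed by rule~(ii), then $|z_t|>h$ for all $t\ge T$ by~\eqref{eq:good}. Under rule~(iii) there is nothing to check.

The two estimators also agree if $|z_t|>h$ for all $t$. On the remaining event, $|\mu|$ and all the $|\Xb_t|$ are at most $(h+2\Gamma)/\sqrt n$. There we bound each part of either estimator.
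\begin{itemize}
\item By~\eqref{eq:P3} and~\eqref{eq:Q}, the weighted term is zero or at most $C(|x|+1/(n|x|))$, where $x$ is a running mean with $|x|\ge t_1^{-1/2}$. This is at most $C(p+\Gamma)/\sqrt n$.
\item The drift $\mu\sum_tw_tI_t$ is at most $Cp^2|\mu|$ in absolute value.
\item The martingale $\sum_tw_tI_t(X_{t+1}-\mu)$, stopped or not, has conditionally Gaussian increments whose variances sum to at most $Cp^2/n$.
\end{itemize}
Thus $\|\widehat\mu-U-D\|_4\le Cp^3/\sqrt n$. The difference vanishes on $\cE$, so its $L^2$ norm is negligible. It is therefore enough to bound the bias and variance of $U+D$.

\paragraph{The linear term.}
By Lemma~\ref{lem:ret} and~\eqref{eq:P2}, we have $\E I_t\le C(n/t)\P(|z_t|\le a)$, and hence $w_t\E I_t\le C\Delta_t$. If $\mu=0$, then more precisely $w_t\E I_t=(1+o(1))\Delta_t$. By Cauchy--Schwarz,
\[
\frac{\Delta_t^2}{b_t^2}\le\Bigl(\log\frac{b_t}{b_{t+1}}\Bigr)^2\le\frac1{Lt}\int_{u_t}^{u_{t+1}}(b'/b)^2du,
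\qquad\text{so}\qquad\sum_tw_t\Delta_t\le\frac J{c_anL}.
\]
For $\mu=0$, it follows that
\begin{equation}\label{eq:U0}
\E U^2=\sum_tw_t^2\,\E I_t\le(1+o(1))\frac J{c_anL}.
\end{equation}
For $\mu\ne0$, the martingale part of $U$ likewise has second moment at most $C/(nL)$. For the drift, the $I_t$ are indicators, so
\[
\E\Bigl(\sum_tI_t\Bigr)^2\le2\sum_tt\,\E I_t\le Cn\sum_{t\ge1}\P\bigl(|\mu|\sqrt t\le a+|Z|\bigr)\le\frac{Cn}{\mu^2}.
\]
The drift therefore has second moment at most $C/(nL^2)$. For all $\mu$ we obtain
\begin{equation}\label{eq:U}
\E U^2\le C/(nL),\qquad|\E U|\le C|\mu| .
\end{equation}

\paragraph{Variance.}
We have $\{\kappa=k\}\in\cG_k$, so $\kappa$ is a stopping time of the reversed filtration. Hence $\Xb_\kappa=\E[\Xb_{t_0}\mid\cG_\kappa]$, which has mean $\mu$ and variance at most $1/t_0=o(1/n)$. By Lemma~\ref{lem:ret},
\[
\E[D\mid\cG_\kappa]=r,\qquad\Var(D\mid\cG_\kappa)=r^2\bigl(1/\Pi_\kappa(\Xb_\kappa)-1\bigr)\quad\text{on }F,
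\]
and $D=0$ off $F$. Write $x=\Xb_\kappa$. On $F\cap\{\kappa\le n\ell^4\}$, we have $r=x$ and $b_\kappa=1$. By~\eqref{eq:P3}, the conditional variance is then $x^2/(e^{(1+o(1))nx^2}-1)$. On $F\cap\{\kappa>n\ell^4\}$, we have $nx^2\le h^2/\ell^4\to0$. There $\Pi_\kappa(x)=(1+o(1))b_\kappa^2nx^2$, and $r=(b_\kappa+o(1))x$ by~\eqref{eq:Q}. In both cases,
\begin{equation}\label{eq:cv}
\Var(D\mid\cG_\kappa)\le\frac{1+o(1)}n\,\one_F .
\end{equation}

If $\kappa<t_1$, then $|z_{\kappa+1}|>h$. On $\cE$ this forces $|z_\kappa|\ge h/\sqrt2-o(h)$. Thus
\begin{equation}\label{eq:Fc}
\cE\cap F^c\subset\{\kappa=t_1\}.
\end{equation}
On $F$, we have $|r-\Xb_\kappa|\le Ch/(\ell^2\sqrt n)$. On $F^c$, we have $|r-\Xb_\kappa|\le h/\sqrt\kappa$. With~\eqref{eq:Fc}, these bounds give $\|r-\Xb_\kappa\|_2=o(n^{-1/2})$, and so $\Var r=o(1/n)$. Combining this with~\eqref{eq:U} and~\eqref{eq:cv} proves the variance bound in~(b).

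If $\mu=0$, then $F\subset\cE^c$ and $|r|\le C\Gamma\one_F/\sqrt n$. By~\eqref{eq:cv}, $\|D\|_2$ is negligible, and~\eqref{eq:U0} gives the second moment bound in~(a). Changing the signs of all the observations changes the sign of $\widehat\mu$, so $\E\widehat\mu=0$.

\paragraph{Bias.}
On $F\cap\{\kappa=k\}$, we have $I_t=0$ for $t\ge k$. For $t<k$, both $z_t$ and $X_{t+1}$ are $\cG_t$-measurable. Conditioning first on $\cG_t$ and then on $\cG_k$ gives $\E[\one_FU]=\E[\one_FQ_\kappa(\Xb_\kappa)]$. Therefore
\[
\E[U+D]-\mu=\E\bigl[\one_{F^c}(U-\Xb_\kappa)\bigr].
\]
Let $\mu_*=2h/\sqrt{t_1}$, which is $o((ns)^{-1/2})$. If $|\mu|\ge\mu_*$, then $\kappa<t_1$ on $\cE$, so $F^c\subset\cE^c$ by~\eqref{eq:Fc}. Since $|\Xb_\kappa|\le h/\sqrt n$ on $F^c$, the bias is negligible.

If $|\mu|<\mu_*$, then~\eqref{eq:good} gives $|\Xb_\kappa|\le2|\mu|$ on $\cE\cap F$. Hence $|\E D|=|\E r|\le C|\mu|$, up to a negligible term. By~\eqref{eq:U}, the bias is $O(\mu_*)$.

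\paragraph{Sample size.}
The event $\cE^c$ contributes at most $t_1\P(\cE^c)=o(n)$ to $\E T$. If $\mu=0$, the stratum is never flagged on $\cE$. By Lemma~\ref{lem:ret} and~\eqref{eq:P1},
\[
\E T\le t_0+o(n)+(1+o(1))\cs n\sum_t\frac{b_t^2}t .
\]
The sum is at most $LB+O(\log\ell)$, which proves the bound in~(a).

If $\mu\ne0$, put $t_*=\max\{t_0,\lceil h^2/(9\mu^2)\rceil\}$. On $\cE$, the stratum cannot be flagged before $t_*$. Sampling then continues past $t$ only if $t\le9h^2/\mu^2$ and $A_{t\wedge t_*}=1$. By~\eqref{eq:P1},
\[
\E A_{t\wedge t_*}\le2n(\mu^2+1/t+1/t_*)\le Cn\mu^2+2n/t .
\]
Summing over $t_0\le t\le\min\{t_1,9h^2/\mu^2\}$ gives at most $Cnh^2+Cn\ell\le Cnh^2$. This proves the bound in~(b).

\paragraph{Proof of claim~\eqref{eq:Q}.}
Given $\Xb_k=x$, we have $z_t\sim\cN(x\sqrt t,\,1-t/k)$ for $t<k$. On $\{|z_t|\le a\}$,
\[
\E[X_{t+1}\mid\Xb_t,\Xb_k=x]=\frac{kx-t\Xb_t}{k-t}=\frac{x\,(1+O(a/h))}{1-t/k}.
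\]
If $t\le k/\ell^2$, then $t/k\to0$ and $|x|\sqrt t\le h/\ell\to0$. By~\eqref{eq:P2}, the $t$-th term of $Q_k(x)$ is then $(1+o(1))x\Delta_t$. Every other term is at most
\[
C|x|\Delta_t\,\frac{\P(|z_t|\le a\mid\Xb_k=x)}{1-t/k}\le C|x|\Delta_t
\]
in absolute value. The last inequality is clear for $t\le k/2$. For $t>k/2$ it follows from Chebyshev's inequality, since $|x|\sqrt t\ge h/3$. Finally, $\sum_{t<k}\Delta_t=1-b_k$, and the indices $t>k/\ell^2$ contribute at most $C\log\ell/L=o(1)$ to this sum.\qed

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}\label{app:low}

Fix $\epsilon\in(0,1/2)$. From here on, $c$ and $C$ are absolute constants. For use in Theorem~\ref{thm:finite}, we work in a slightly more general model. Stratum $j$ carries an independent Brownian motion $W_j$ with drift $\mu_j$. The $k$-th visit to the stratum reveals $W_j(v_k)$, where $0=v_0<v_1<v_2<\cdots$ are fixed and $v_k\le k$. Let $T_j$ be the last time revealed, so that $\sum_jT_j\le N$. Suppose that the design always has $T_j\le\bar t$. The model of Section~\ref{sec:id} is the case $v_k=k$, $\bar t=N$.

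\subsubsection{Reduction to an optimal stopping problem}

Let $G$ be a symmetric distribution on $[-\sqrt{p/N},\sqrt{p/N}]$ with $G\{0\}=1-q$, and let $f$ be a bounded odd function. With $\Lambda_\mu(t,y)=e^{\mu y-\mu^2t/2}$, define
\[
m(t,y)=\int\Lambda_\mu\,dG,\qquad\dot m(t,y)=\int f\Lambda_\mu\,dG,\qquad\zeta=\int\mu f(\mu)\,dG .
\]

\begin{lemma}\label{lem:red}
Suppose that $s\to\infty$ and
\begin{equation}\label{eq:side}
q\to0,\quad pq\le(1-\epsilon)s,\quad\sup|f|=o(\sqrt N),\quad\int\mu^2dG=o\Bigl(\frac{p\zeta^2}N\Bigr),\quad p\zeta^2\ge c .
\end{equation}
Suppose also that, for a constant $\cI>0$,
\begin{equation}\label{eq:stop}
\E\Bigl[\frac{\dot m^2}m\bigl(T,W(T)\bigr)\Bigr]\le\cI\,\E T
\end{equation}
for every stopping time $T\le\bar t$ of a driftless Brownian motion $W$ with values in $\{v_k\}$. Then every such design and every estimator of $\bar\mu$ have worst-case MSE at least $(1-o(1))\zeta^2/(\cI N)$ over $\|\mu\|_0\le s$.
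\end{lemma}

\begin{proof}
Fix $H>0$. For $|\theta|\le H/\sqrt N$, draw the $\mu_j$ independently from $dG_\theta=(1+\theta f)dG$. This distribution has mean $\theta\zeta$. Relative to $\mu=0$, the likelihood of the data is $\prod_j(m+\theta\dot m)(T_j,W_j(T_j))$, because the factors due to the design cancel. The score for $\theta$ is $\sum_jS_j$, where
\[
S_j=\frac{\dot m}{m+\theta\dot m}\bigl(T_j,W_j(T_j)\bigr)=\E_\theta\Bigl[\frac{f(\mu_j)}{1+\theta f(\mu_j)}\Bigm|\text{data}\Bigr].
\]
The posterior of $\mu$ is a product measure. So for $j\ne k$ we have $\E_\theta S_jS_k=(\int f\,dG)^2=0$.

Let $\P_\theta^j$ be the law obtained by setting $\mu_j=0$ and drawing the other coordinates as before. The density of the data under $\P_\theta$ with respect to $\P^j_\theta$ is $(m+\theta\dot m)(T_j,W_j(T_j))$, and
\[
m+\theta\dot m\ge(1-o(1))m\ge1-o(1).
\]
Under $\P_\theta^j$, conditionally on the other Brownian motions and the design's randomization, $T_j$ is a stopping time of the driftless motion $W_j$. Hence~\eqref{eq:stop} gives
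\[
\E_\theta S_j^2=\E^j_\theta\frac{\dot m^2}{m+\theta\dot m}\le(1+o(1))\cI\,\E_\theta^jT_j\le(1+o(1))\cI\,\E_\theta T_j .
\]
The Fisher information for $\theta$ is therefore at most $(1+o(1))\cI N$.

Give $\theta$ the squared-cosine prior on $[-H/\sqrt N,H/\sqrt N]$, whose Fisher information is $\pi^2N/H^2$. The van Trees inequality \citep{gill} bounds the Bayes risk for $\theta$ from below by the reciprocal of the average Fisher information plus that of the prior. So any estimator $\widehat\mu$ satisfies
\[
\E(\widehat\mu-\theta\zeta)^2\ge\frac{\zeta^2}{N(\cI+\pi^2/H^2+o(1))}.
\]
By symmetry, $\E(\bar\mu-\theta\zeta)^2\le p^{-1}\int\mu^2dG=o(\zeta^2/N)$. The same lower bound thus holds for $\E(\widehat\mu-\bar\mu)^2$.

Finally, we remove the event $\|\mu\|_0>s$. Clipping $\widehat\mu$ at $\pm s/\sqrt{pN}$ does not increase its error at any $s$-sparse vector in the support of the prior. After clipping, the event $\|\mu\|_0>s$ contributes at most
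\[
\frac4{pN}\,\E\bigl[\|\mu\|_0^2\,\one\{\|\mu\|_0>s\}\bigr]
\]
to the Bayes risk. Here $\|\mu\|_0$ is binomial with mean at most $(1-\epsilon)s$. The expectation tends to zero by Chernoff's bound and Cauchy--Schwarz, so the contribution is $o(\zeta^2/N)$. Let $H\to\infty$.
\end{proof}

We verify~\eqref{eq:stop} with a supersolution. Let $\cL=\partial_t+\frac12\partial_y^2$. Suppose that $V\ge0$ has a locally Lipschitz gradient on $(0,\infty)\times\R$, that $\cL V\le\cI$ almost everywhere, and that $\E V(t,W(t))\le Ct$. Then $V(t,W(t))-\cI t$ is a supermartingale on $t>0$. This follows from It\^o's formula for mollifications of $V$, localization and Fatou's lemma. Since $\dot m(0,0)=0$, condition~\eqref{eq:stop} holds as soon as $\dot m^2/m\le V$ for $0<t\le\bar t$.

\subsubsection{Two auxiliary functions}

Write $z=y/\sqrt t$. For a function $g$ of one variable,
\[
\cL[t\,g(z)]=g+\tfrac12(g''-zg').
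\]
Let $\chi(z)=e^{z^2/2}(1+z^2)^{-2}$. The formula gives $\cL[t\chi]=\chi\cdot\bigl(-\frac12+O((1+z^2)^{-1})\bigr)$, and therefore
\begin{equation}\label{eq:chi}
\cL[t\chi(z)]\le C-\chi(z)/4 .
\end{equation}
Let $\psi$ be the even function that vanishes on $[-1,1]$ and is given for $z>1$ by
\[
\psi(z)=(z^2-1)\int_1^z\frac{\cs-2v\varphi(v)}{(v^2-1)^2\varphi(v)}\,dv .
\]
The function $2v\varphi(v)$ attains its maximum $\cs$ at $v=1$. So the integrand is nonnegative and extends smoothly to $v=1$. Thus $\psi\ge0$ and $\psi(1)=\psi'(1)=0$. For $z>1$,
\begin{equation}\label{eq:wr}
\varphi(z)\bigl[(z^2-1)\psi'(z)-2z\psi(z)\bigr]=\cs-2z\varphi(z).
\end{equation}
Differentiating gives $\psi''-z\psi'+2\psi=2$, that is,
\begin{equation}\label{eq:psi}
\cL[t\psi(z)]=\one\{|z|>1\}.
\end{equation}
Integration by parts in the definition of $\psi$, followed by~\eqref{eq:wr}, shows that as $z\to\infty$,
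\begin{equation}\label{eq:asy}
\psi(z)=\frac{\cs(1+O(z^{-2}))}{z^3\varphi(z)},\qquad\frac{\psi'(z)}z=\frac{\cs(1+O(z^{-2}))}{z^3\varphi(z)} .
\end{equation}
In particular, $|\psi'/z-\psi|+\psi/z^2\le C\chi$ for $|z|>1$. Both $\psi\varphi$ and $\chi\varphi$ are integrable.

\subsubsection{The least favorable prior}

The prior spreads the confounded strata evenly over logarithmic scales. Set
\[
L'=(1-\epsilon)L,\qquad\mu_+^2=\frac pN,\qquad\mu_-^2=e^{-L'}\mu_+^2,\qquad
q=\min\Bigl\{\frac{(1-\epsilon)s}p,\ \frac{\pi^2}{4\cs L'}\Bigr\}.
\]
Put $\vartheta'=\sqrt{\cs qL'}$, so that $(1-\epsilon)\vartheta_s\le\vartheta'\le\pi/2$. Define
\[
\alpha(x)=\min\Bigl\{\frac\pi2,\ \frac{\vartheta'}{L'}\log_+\frac{x^2}{\mu_-^2}\Bigr\},\qquad\omega(x)=\cos^2\alpha(x).
\]
The function $\omega$ is nonincreasing in $|x|$. It has a Lipschitz derivative, because $\cos^2$ has zero derivative at $0$ and at $\pi/2$. Moreover, $|x\omega'(x)|+|x^2\omega''(x)|\le C/L$ almost everywhere.

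Let $G$ have mass $1-q$ at zero and density $q/(L'|\mu|)$ on $\mu_-\le|\mu|\le\mu_+$. On that range let $f(\mu)=\vartheta'\cos\alpha(\mu)/(q\mu)$, and let $f=0$ elsewhere. For $\mu\in[\mu_-,\mu_+]$ and $x>0$,
\begin{equation}\label{eq:dens}
f\,dG=\frac{\vartheta'\cos\alpha(\mu)}{L'\mu^2}\,d\mu,\qquad f^2dG=\frac{\cs\omega(\mu)}{\mu^3}\,d\mu,\qquad\int_{|\mu|\le x}\mu f\,dG=\sin\alpha(x\wedge\mu_+).
\end{equation}
In particular, $\zeta=\sin\vartheta'\asymp\vartheta'$. The conditions~\eqref{eq:side} hold, because $q\le C/L$, $pq\ge cs/L$, and
\[
\frac{\sup f^2}N\le\frac{\cs L's^{1-\epsilon}}{pq}\le CL^2s^{-\epsilon},\qquad
\int\mu^2dG\le\frac{qp}{L'N}\le\frac{Cp\zeta^2}{L^2N},\qquad p\zeta^2\ge cs .
\]

Our supersolution is
\[
V(t,y)=y^2\sin^2\alpha(t^{-1/2})+t\,\omega(y/t)\,\psi(z)+\epsilon\,t\,\chi(z).
\]
Its first term accounts for biases too small to be seen by time $t$, and its second for those that have been seen. It is nonnegative, has a locally Lipschitz gradient, and satisfies $\E V(t,W(t))\le Ct$. We claim that, for large $s$,
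\begin{subequations}
\begin{align}
\cL V&\le1+C\epsilon\quad\text{almost everywhere},\label{eq:c1}\\
\dot m^2/m&\le V\quad\text{everywhere}.\label{eq:c2}
\end{align}
\end{subequations}
Given these claims, Lemma~\ref{lem:red} yields $NR\ge(1-o(1))\sin^2\vartheta'/(1+C\epsilon)$. By concavity, $\sin\vartheta'\ge(1-\epsilon)\sin\vartheta_s$. Letting $\epsilon\to0$ proves the lower bound.

\paragraph{Proof of claim~\eqref{eq:c1}.}
The factor $\sin^2\alpha(t^{-1/2})$ is nonincreasing in $t$. So the first term of $V$ contributes at most $\sin^2\alpha(t^{-1/2})$ to $\cL V$. For the second term, put $x=y/t$. The product rule and~\eqref{eq:psi} give
\[
\cL[t\,\omega(x)\psi(z)]=\omega(x)\one\{|z|>1\}+x\omega'(x)\Bigl(\frac{\psi'}z-\psi\Bigr)+x^2\omega''(x)\frac\psi{2z^2}.
\]
The last two terms are at most $C\chi/L$ in total. If $|z|>1$, then $|x|>t^{-1/2}$, so $\omega(x)\le\cos^2\alpha(t^{-1/2})$. With~\eqref{eq:chi}, we get
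\[
\cL V\le\sin^2\alpha(t^{-1/2})+\cos^2\alpha(t^{-1/2})+C\epsilon+(C/L-\epsilon/4)\chi\le1+C\epsilon .
\]

\paragraph{Proof of claim~\eqref{eq:c2}.}
By symmetry, assume $y\ge0$. Write
\[
\dot m=2\int_{\mu>0}f(\mu)\sinh(\mu y)\,e^{-\mu^2t/2}\,dG=\dot m_1+\dot m_2,
\]
where $\dot m_1\ge0$ is the part with $\mu\le t^{-1/2}$ and $\dot m_2\ge0$ is the rest. For $0\le v\le1$ we have $\sinh(vz)\le vz+v^3\sinh z$. Use this with $v=\mu\sqrt t$ for $\dot m_1$, and use $\Lambda_\mu\le e^{z^2/2}$ for $\dot m_2$. By~\eqref{eq:dens},
\begin{equation}\label{eq:m12}
\dot m_1\le y\sin\alpha(t^{-1/2})+\frac CL\sqrt t\,\sinh z,\qquad
\dot m_2\le\int_{\mu>t^{-1/2}}f\Lambda_\mu\,dG\le\frac CL\sqrt t\,e^{z^2/2}.
\end{equation}

Suppose first that $z\ge2$. Cauchy--Schwarz and the substitution $v=\mu\sqrt t$ give
\[
\frac{\dot m_2^2}m\le\int_{\mu>t^{-1/2}}f^2\Lambda_\mu\,dG\le\frac{\cs t}{\varphi(z)}\int_1^\infty\omega(v/\sqrt t)\,\frac{\varphi(v-z)}{v^3}\,dv .
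\]
We have $|\omega(v/\sqrt t)-\omega(y/t)|\le C|\log(v/z)|/L$. Expanding around $v=z$ gives
\[
\int_1^\infty\frac{\varphi(v-z)}{v^3}dv=\frac{1+O(z^{-2})}{z^3},\qquad
\int_1^\infty\Bigl|\log\frac vz\Bigr|\frac{\varphi(v-z)}{v^3}dv=O(z^{-4}).
\]
By~\eqref{eq:asy} and $\chi(z)\asymp1/(z^4\varphi(z))$, it follows that
\[
\frac{\dot m_2^2}m\le t\,\omega(y/t)\psi(z)+Ct\chi(z)\Bigl(\frac1z+\frac1L\Bigr)\le Cte^{z^2/2}.
\]
Also $m\ge1-q\ge1/2$, and $\dot m_1\le C\sqrt t\,e^z$ by~\eqref{eq:m12}. Hence
\[
\frac{\dot m_1^2+2\dot m_1\dot m_2}m\le Ct\bigl(e^{2z}+e^{z+z^2/4}\bigr)\le\frac{Ct\chi(z)}z .
\]
So the claim holds for $z\ge z_0$ and large $L$, where $z_0$ depends only on $\epsilon$.

For $0\le z\le z_0$, the bounds~\eqref{eq:m12} and $m\ge1-q$ give
\[
\dot m^2/m\le y^2\sin^2\alpha(t^{-1/2})+o(1)\,t,
\]
uniformly in $t$. This is at most $V$, because $\chi$ is bounded away from zero.\qed

\subsection{Proof of Corollary~\ref{cor:robust}}\label{app:rob}

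Spend a fraction $\eta$ of the budget on a balanced experiment. Its mean $\widehat\tau_0$ is $\cN(\tau^\star,\varsigma^2)$, with $\varsigma^2\le2/(\eta N)$. Let $\widehat\tau_1$ be an estimator built from the rest of the budget. Let $\widehat\tau$ be its projection onto $[\widehat\tau_0-H\varsigma,\widehat\tau_0+H\varsigma]$. With $Z=(\widehat\tau_0-\tau^\star)/\varsigma$,
\[
|\widehat\tau-\tau^\star|\le\varsigma(|Z|+H),\qquad
|\widehat\tau-\tau^\star|\le\max\bigl\{|\widehat\tau_1-\tau^\star|,\ \varsigma(|Z|-H)_+\bigr\}.
\]
Choose $H$ so that $(2/\eta)\E(|Z|-H)_+^2\le\delta/2$, and put $C_\delta=2(1+H)^2/\eta$. For every $\mu$,
\[
N\,\E(\widehat\tau-\tau^\star)^2\le\min\bigl\{C_\delta,\ N\,\E(\widehat\tau_1-\tau^\star)^2+\delta/2\bigr\}.
\]
For~(b), take $\widehat\tau_1$ from Theorem~\ref{thm:main}, with $\eta$ small in terms of $\delta$.

For~(a), use the Case~I procedure with $s=\lfloor p/\ell\rfloor$, and with $\eta$ and $\epsilon$ small in terms of $\delta$. If $\cs\|\mu\|_0\ell/p>C_\delta$, the asserted bound is $C_\delta$, which we have shown. Otherwise Proposition~\ref{prop:master} applies with $B=1$ and $J=0$, and its remainder term is $o(1)$.\qed

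\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:fin}

Write $n_o=\No/p$ and $\nu_j=\tau_j-\mu_j$, so that $o_j\sim\cN(\nu_j,1/n_o)$ and $\tau^\star=\bar\nu+\bar\mu$. Let $\overline Y_{j,k}$ be the mean of the first $k$ experimental observations in stratum $j$. The balanced design always gives $NR^{\mathrm{obs}}\le1+o(1)$.

\paragraph{Simulating the model of Section~\ref{sec:id}.}
Put $v_k=kn_o/(k+n_o)$. The differences $\overline Y_{j,k}-o_j$ are jointly Gaussian with mean $\mu_j$. For $k\le k'$, the $k$-th and $k'$-th have covariance $1/k'+1/n_o=1/v_{k'}$. So the sequence $v_k(\overline Y_{j,k}-o_j)$ has the law of a Brownian motion with drift $\mu_j$ observed at the times $v_k$. Filling the gaps with independent Brownian bridges produces this motion on $[0,n_o)$. Its unit increments are independent $\cN(\mu_j,1)$ variables.

Obtaining $T<n_o$ such increments takes $\lceil Tn_o/(n_o-T)\rceil$ real observations. If $t_1=o(n_o)$, we can therefore run the procedure of Section~\ref{sec:method} with a simulated budget of $(1-o(1))N$. The only additional error is $\bar o-\bar\nu$, whose variance is $1/\No$.

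\paragraph{Proof of (a).}
Revealing the $\nu_j$ gives the model of Section~\ref{sec:id}, so the lower bound carries over. For the upper bound, we may again assume $\vartheta_s\le\vartheta_0<\pi/2$. The proof of Proposition~\ref{prop:master} shows that $t_1=o(N)$, and $n_o\ge N$. Also $1/\No\le1/(pN)=o(\sin^2\vartheta_s/N)$. The simulation and the triangle inequality in $L^2$ give the result.

\paragraph{Proof of (b).}
Choose $\gamma'$ with $\max\{0,2\beta-1\}<\gamma'<\gamma$. Run the Case~I procedure with $\lceil p^{\gamma'}\rceil$ in place of $s$. Then $t_1\le CNp^{\gamma'-1}\ell=o(n_o)$. Since $\beta<1$, Proposition~\ref{prop:master} applies to all $\mu$ with $\|\mu\|_0\le p^\beta$. It gives
\[
NR^{\mathrm{obs}}=O\bigl(\ell\,p^{\beta-1}+\ell\,p^{\gamma'-1}+\ell\,p^{2\beta-1-\gamma'}+p^{-\gamma}\bigr)\to0 .
\]

\paragraph{Proof of (c).}
Draw the $\nu_j$ independently from $\cN(0,1/n_o)$. Then $\nu_j=o_j/2+\xi_j$, where the $\xi_j\sim\cN(0,1/(2n_o))$ are independent of each other and of the $o_j$. The law of the $o_j$ does not involve $\mu$, so they act as randomization. As above, the differences $\overline Y_{j,k}-o_j/2$ are equivalent to observing a Brownian motion with drift $\mu_j$ at the times $v_k=2kn_o/(k+2n_o)$. This is the model of Section~\ref{app:low} with $\bar t=2n_o\ge N/p$. Moreover, $\tau^\star=\bar o/2+\bar\mu+\bar\xi$ and $\E\bar\xi^2=o(1/N)$. It therefore suffices to bound the minimax risk for $\bar\mu$ in that model.

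Put $A=N/\bar t$. By assumption $(s/p)^2A\to\infty$, and in particular $A\to\infty$ and $s\to\infty$. Let
\[
q=\min\{s/(2p),A^{-1/4}\},\qquad\mu_0^2=(q^2A)^{-1/2}/\bar t .
\]
Then $q\to0$, $\mu_0^2\bar t\to0$ and $q^2\mu_0^2N\to\infty$. Let $G$ put mass $q/2$ at each of $\pm\mu_0$ and the rest at zero, and let $f(\pm\mu_0)=\pm1/(q\mu_0)$. Then $\zeta=1$ and~\eqref{eq:side} holds. For $t\le\bar t$,
\[
|\dot m|\le\frac{\sinh(\mu_0|y|)}{\mu_0}\le|y|+o(1)\sqrt t\,\sinh|z| .
\]
Since $m\ge1-q$ and $e^{2|z|}\le C\chi(z)$, we get $\dot m^2/m\le y^2+\epsilon t\chi(z)$. By~\eqref{eq:chi}, the right side is a supersolution with $\cI=1+C\epsilon$. Lemma~\ref{lem:red} gives $\liminf NR^{\mathrm{obs}}\ge1/(1+C\epsilon)$. Let $\epsilon\to0$.\qed

\end{document}
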